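# Propagating Gaussian Uncertainty via Wasserstein Barycenters: Convergence in Dimension Two, Counterexamples in Dimension Three

Claude

*Autonomous unpublished manuscript*

## Abstract

How many correlated values can Wasserstein barycenters propagate at once? The Wasserstein Temporal Difference (WTD) rule of Metelli, Likmeta and Restelli updates posteriors over scalar values, but its definition applies unchanged to values in $\mathbb R^d$. We determine how far this extension can go for tabular, on-policy prediction with Gaussian posteriors, when terminal states carry fixed nondegenerate posteriors. For $d=2$, the barycenter is nonexpansive in a hyperbolic metric. As a result, the Bellman equation has a unique solution, and WTD converges to it under nonincreasing Robbins–Monro step sizes. For every $d\ge3$ and every discount factor in $(0,1)$, both conclusions can fail. Five nonterminal states suffice for two solutions. With small step sizes, WTD can emulate any continuous vector field on a cube and, with high probability, can oscillate forever. For each fixed $d\geq 3$ and rational discount factor, solving the equation to a constant residual is PPAD-hard.

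## 1 Introduction

An agent that explores by optimism or posterior sampling needs to know how uncertain its value estimates are. Each estimate is built from those of the next states, so uncertainty has to be passed backwards along with values. Metelli, Likmeta and Restelli [17] proposed to do this with optimal transport. Their *Wasserstein Temporal Difference* (WTD) rule replaces a posterior with the Wasserstein barycenter of itself and a target posterior. The rule underlies Wasserstein Q-Learning [17] and Wasserstein Actor-Critic [16].

The closed forms and the analysis in [17] use a special property of the real line: barycenters of Gaussians average their standard deviations. Uncertainty therefore obeys a linear Bellman equation. With several objectives, constraints or successor features, the value is a vector, and the uncertainty of a linear combination of its entries depends on a whole covariance matrix. WTD still has a closed form in this case, and each barycenter is the unique solution of a convex program. It is natural to expect the theory to carry over.

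In this paper, we show that it carries over to dimension two and no further. We work in the tabular case, with a fixed policy, on-policy samples, Gaussian posteriors, and fixed nondegenerate posteriors at terminal states (Section 3). Two geometric facts determine the threshold (Section 4). In dimension two, barycenters are nonexpansive in a hyperbolic metric. In dimension three, the midpoint of two Gaussians can turn an arbitrarily weak correlation into a perfect one, so barycenters can act as threshold units.

From these facts we obtain the following results, which hold for every discount factor $\gamma\in(0,1)$ (Section 5).

| | $d\le2$ | $d\ge3$ |
|---|---|---|
| Bellman equation | one solution | can have $2^m$ solutions on $5m$ nonterminal states |
| WTD, nonincreasing Robbins–Monro steps | converges almost surely | can oscillate forever with high probability, for all small schedules |
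| Computing a solution | value iteration converges geometrically | PPAD-hard at constant residual (rational $\gamma$) |

After discussing earlier work (Section 6), we give two small examples (Section 7). One shows that our rate for $d=2$ has the right dependence on the condition number. The other shows that particle posteriors, the second class used in [17], already lose uniqueness at $d=2$. Proofs are in Appendices A and B.

## 2 Preliminaries

We write $e_i$ for the standard basis, $E_i=e_ie_i^\top$, and $\|\cdot\|$ for the operator norm. For $X\succeq0$, let $\sigma_{\min}(X)$ and $\sigma_{\max}(X)$ be the square roots of its extreme eigenvalues. If $X_{11},X_{22}>0$, let $\rho(X)=X_{12}/\sqrt{X_{11}X_{22}}$.

**Gaussian Transport** For centered Gaussians $U,V$ with covariances $X,Y$, the largest value of $\mathbb E\langle U,V\rangle$ over couplings is $\operatorname{Fid}(X,Y)=\operatorname{tr}(Y^{1/2}XY^{1/2})^{1/2}$. A jointly Gaussian coupling attains it, and [4, 6]
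$$W_2(\mathcal N(m,X),\mathcal N(m',Y))^2=|m-m'|^2+\operatorname{tr}X+\operatorname{tr}Y-2\operatorname{Fid}(X,Y).$$
If $X\succ0$, the optimal coupling is $V=T(X,Y)U$, where
$$T(X,Y)=X^{-1/2}(X^{1/2}YX^{1/2})^{1/2}X^{-1/2}.$$

**Wasserstein Sums** Given $X_1,\dots,X_m\succeq0$, take jointly Gaussian $U_i\sim\mathcal N(0,X_i)$ that maximize $\mathbb E|\sum_iU_i|^2$. We call the covariance of $\sum_iU_i$ a *sum* of the $X_i$ and write it $X_1\oplus\dots\oplus X_m$. This is a single operation on $m$ arguments. For $w\ge0$ we put $w\odot X=w^2X$.

The barycenter [1] of Gaussians $\mathcal N(m_i,X_i)$ with weights $w_i$ has mean $\sum_iw_im_i$ and covariance $\bigoplus_iw_i\odot X_i$. A sum is unique and positive definite as soon as one summand is positive definite (Lemma A.1).

## 3 How to Propagate the Uncertainty of a Vector?

### 3.1 Prediction with Uncertain Terminal Values

Uncertainty needs a source, since otherwise discounting drives it to zero. We use terminal states whose posteriors stay fixed. They may represent payoffs estimated from a fixed dataset, or parts of the environment that are never explored.

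**Definition 3.1** (Instance). *An instance consists of finite sets $\mathcal S$ of nonterminal states and $\mathcal B$ of terminal states, a kernel $\mathcal P$ from $\mathcal S$ to $\mathcal S\cup\mathcal B$, a start distribution $\nu$ on $\mathcal S$, bounded rewards in $\mathbb R^d$, and a discount factor $\gamma\in(0,1)$. Each $b\in\mathcal B$ has a fixed Gaussian posterior with covariance $\Sigma(b)\succ0$. Every state of $\mathcal S$ is reachable from $\nu$ and can reach $\mathcal B$.*

The policy is fixed and absorbed into $\mathcal P$, so states may equally be state-action pairs. At time $t$ the agent observes a reward $R_{t+1}$ and a successor $S'_t\sim\mathcal P(\cdot|S_t)$. It continues from $S'_t$ if this state is nonterminal, and restarts from $\nu$ otherwise. The chain $(S_t)$ is irreducible, and we denote its stationary law by $\mu$.

### 3.2 The Update Rule and Its Bellman Equation

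The rule of [17, Definition 3.2] replaces the posterior $\mathcal V_t(S_t)$ with the minimizer of
$$(1-\alpha_t)W_2(\,\cdot\,,\mathcal V_t(S_t))^2+\alpha_tW_2(\,\cdot\,,R_{t+1}+\gamma\mathcal V_t(S'_t))^2 .$$
The means follow ordinary TD(0) and do not affect the covariances, so we ignore means and rewards from now on. A *table* assigns a matrix $\Sigma(s)\succ0$ to each $s\in\mathcal S$. The initial table is the *prior*.

**Definition 3.2** (WTD and the Wasserstein Bellman equation). *WTD updates the visited entry of the table by*
$$\Sigma_{t+1}(S_t)=(1-\alpha_t)\odot\Sigma_t(S_t)\ \oplus\ \alpha_t\gamma\odot\Sigma_t(S'_t).\tag{1}$$
*The Wasserstein Bellman equation is $\Sigma=\mathcal T\Sigma$, where*
$$(\mathcal T\Sigma)(s)=\bigoplus_{s'}\gamma\mathcal P(s'|s)\odot\Sigma(s').\tag{2}$$

The solutions are the equilibria of the mean dynamics of (1), given in Appendix A.2. A schedule $(\alpha_t)$ is *admissible* if it is deterministic and nonincreasing, with $\alpha_t\in(0,1]$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.

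For $d=1$, rule (1) is TD(0) on standard deviations and (2) is a $\gamma$-contraction. The question is what happens when covariances do not commute.

## 4 Wasserstein Barycenters in Two and Three Dimensions

The map
$$\xi(X)=\big(X_{11}-X_{22},\ 2X_{12},\ 2\sqrt{\det X}\big)$$
identifies positive definite $2\times2$ matrices with the half-space $\{\xi_3>0\}$, and $|\xi(X)|=\operatorname{tr}X$. We give this half-space its hyperbolic metric $D$, in which a curve has speed $|\dot X|_D=|\dot\xi|/\xi_3$. This metric is complete. Let $h(X)=(\operatorname{tr}X^{-1})^{-1/2}$.

**Proposition 4.1.** *For positive definite $2\times2$ matrices $X_i$ and weights $w_i>0$, the sum $X=\bigoplus_iw_i\odot X_i$ depends smoothly on the $X_i$. At each tuple $(X_i)$ there is a probability vector $\pi$ with $\pi_i\ge w_ih(X_i)/h(X)$ such that, for all velocities $\dot X_i$,*
$$|\dot X|_D\le\sum_i\pi_i|\dot X_i|_D .$$

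A third coordinate allows very different behavior.

**Proposition 4.2.** *Let $d\ge3$ and $|\phi|<\pi/4$. Let $g_1,g_2$ be standard jointly Gaussian variables with correlation $\sin2\phi$, and let $Y_\pm$ be the covariance of $(g_1,2g_2,\pm\sqrt5g_2,0,\dots,0)$. Then $Y_+\oplus Y_-$ is unique. It is the covariance of*
$$\big(2\cos\phi\,\zeta_1,\ 4\sin\phi\,\zeta_1,\ 2\sqrt5\cos\phi\,\zeta_2,\ 0,\dots,0\big),$$
*where $\zeta_1,\zeta_2$ are independent standard Gaussians. In particular, $\rho(Y_+\oplus Y_-)=\operatorname{sign}\phi$ for $\phi\ne0$.*

The two inputs agree on the joint law of the first two coordinates, and their correlation can be arbitrarily weak. In the midpoint these coordinates are perfectly correlated. The matrices here are singular, but the instances we build from them use only positive definite covariances.

## 5 Theoretical Analysis

We begin with the positive result. Let $\underline\sigma^2$ and $\overline\sigma^2$ be the smallest and largest eigenvalues among the terminal covariances, and let $\kappa=\overline\sigma^2/\underline\sigma^2$. With $N$ the number of steps until termination, put
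$$\omega_k(s)=\mathbb E_s[\gamma^N\mathbb 1\{N\le k\}],\qquad \chi_k(s)=\gamma^k\Pr\nolimits_s(N>k).$$
Tables are compared in $D_\infty(\Sigma,\Sigma')=\max_sD(\Sigma(s),\Sigma'(s))$.

**Theorem 5.1.** *Consider any instance with $d=2$.*

1. *Let $R\ge\sqrt2\,\overline\sigma$, and let $k$ satisfy $R\chi_k(s)\le\overline\sigma\omega_k(s)$ for all $s$, as every large $k$ does. On the tables with all traces at most $R^2$, the map $\mathcal T^k$ contracts $D_\infty$ by the factor $1-1/(2\sqrt\kappa)$.*
2. *Exactly one table $\Sigma^*$ solves the Bellman equation.*
3. *For every prior and every admissible schedule, WTD converges to $\Sigma^*$ almost surely.*

The next three theorems show that the dimension cannot be raised. Their instances terminate with probability at least $1/2$ at every step, so long horizons play no role.

**Theorem 5.2.** *For every $d\ge3$ and $\gamma,\epsilon\in(0,1)$, there is an instance with five nonterminal states whose Bellman equation has two solutions $\Sigma^+,\Sigma^-$ such that, at one state $s$ and for $\theta=e_1-e_2$,*
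$$\theta^\top\Sigma^+(s)\theta<\epsilon,\qquad\theta^\top\Sigma^-(s)\theta>4-\epsilon .$$
*Consequently, an instance with $5m$ nonterminal states can have at least $2^m$ solutions.*

An optimistic agent with objective weights $\theta$ would add a multiple of $\sqrt{\theta^\top\Sigma(s)\theta}$ to its estimate. The Bellman equation does not determine this bonus within any fixed factor.

One might still hope that WTD settles on one of the solutions. In fact, its dynamics can imitate any differential equation.

**Theorem 5.3.** *Let $d\ge3$ and $\gamma,\epsilon,\delta\in(0,1)$, and let $f:[-\frac12,\frac12]^k\to\mathbb R^k$ be continuous. There are an instance, states $s_1,\dots,s_k$, and constants $\Delta\in(0,\epsilon]$ and $c>0$ with the following property.*

*Run WTD from any prior with eigenvalues in $[\frac12,2]$, using any admissible schedule with $\sum_t\alpha_t^2\le c$. There are deterministic times $0=t_0<t_1<\cdots$ such that, with probability at least $1-\delta$, the tables $\Sigma_{t_n}$ stay in a compact set of tables and the vectors $x_n=(\rho(\Sigma_{t_n}(s_j)))_{j\le k}$ satisfy*
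$$\|x_{n+1}-x_n-\Delta f(x_n)\|_\infty\le\epsilon\Delta$$
*for every $n$ with $x_n\in[-\frac12,\frac12]^k$.*

**Corollary 5.1.** *For every $d\ge3$ and $\gamma,\delta\in(0,1)$, there are an instance and $c>0$ such that WTD, started from the identity covariance at every nonterminal state, fails to converge with probability at least $1-\delta$ under every admissible schedule with $\sum_t\alpha_t^2\le c$.*

The last theorem applies to all algorithms, including those that know the model.

**Theorem 5.4.** *For every $d\ge3$ and rational $\gamma\in(0,1)$, there are constants $\epsilon,C>0$ for which the following problem is PPAD-hard: given an instance with rational data, find a table with*
$$\max_s\|\Sigma(s)-(\mathcal T\Sigma)(s)\|\le\epsilon.$$
*This holds even if every nonterminal state has at most $C$ successors and terminates with probability at least $1/2$, and all terminal covariances have eigenvalues in $[1/C,C]$.*

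For $d=2$ under the same restrictions, Theorem 5.1 applies with $R=\sqrt2\,\overline\sigma$ and $k=2$. The number of sweeps of value iteration needed is then independent of the number of states.

## 6 Related Works

The closest work is [17], together with its actor-critic extension [16]. Both use scalar posteriors, as does the uncertainty Bellman equation [18], and our counterexamples do not contradict their results. Multivariate distributional RL [8, 21] models the randomness of vector returns. Its Bellman operators combine successors by mixtures, for which contraction results hold in every dimension.

Classical failures of TD have other causes. Tsitsiklis and Van Roy [20] obtain on-policy divergence from a nonlinear function approximator. Asadi and Littman [5] obtain several fixed points from softmax action selection. Our instances have a fixed policy and no approximation error, since barycenters of Gaussians are Gaussian.

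In optimal transport, Solomon et al. [19] propagate distributions over undirected graphs by minimizing a Dirichlet energy. Lavenant [15] develops the continuous theory and proves a uniqueness result for elliptically contoured boundary data. Equation (2) is a directed counterpart, to which those variational arguments do not apply. A single Gaussian barycenter is well understood [1, 4, 6] and can be computed at dimension-free rates [3]. The NP-hardness result of [2] concerns discrete measures in growing dimension, whereas Theorem 5.4 holds for $3\times3$ covariances of bounded condition number.

Several of our tools have earlier sources. The hemisphere picture of $2\times2$ Bures geometry is classical [11]. Jäger and Kaul [12] and Kendall [13] prove uniqueness of harmonic maps and martingales in a hemisphere by comparing distance with height above the equator. Proposition 4.1 adapts that idea to the cone of covariances, where scale must also be controlled. Kendall [14] shows that uniqueness of geodesics alone does not suffice on a general manifold. We also use the ODE method [7], a Stone–Weierstrass argument in the style of [10], and the Pure-Circuit problem [9]. To our knowledge, neither side of the dimension threshold was known.

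## 7 Examples

Both examples have $d=2$ and two nonterminal states. State $i\in\{1,2\}$ moves to the other state or to its own terminal state $b_i$, each with probability $1/2$.

### 7.1 Gaussian Posteriors

Although Theorem 5.1 preserves convergence, the rate no longer depends on $\gamma$ alone. For fixed $\gamma$, the order $\sqrt\kappa$ cannot be improved.

**Proposition 7.1.** *Let $\Sigma(b_1)=\operatorname{diag}(1,1/\kappa)$ and $\Sigma(b_2)=\operatorname{diag}(1/\kappa,1)$ with $\kappa>1$. The Jacobian of $\mathcal T$ at $\Sigma^*$ has an eigenvalue of at least $1-8/(\gamma^2\sqrt\kappa)$.*

### 7.2 Particle Posteriors

Let $[v]=\frac12(\delta_v+\delta_{-v})$, and take barycenters within the class of two equally weighted particles.

**Proposition 7.2.** *With zero rewards and terminal posteriors $[e_1]$ and $[e_2]$, the barycentric Bellman equation has at least two solutions for every $\gamma\in(0,1)$.*

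## 8 Discussion and Conclusions

With fixed terminal posteriors, Gaussian Wasserstein TD is guaranteed to have a unique limit exactly when the value has at most two coordinates. From three coordinates on, each barycenter remains a convex problem, but a directed network of them can approximate arbitrary continuous functions. A general extension of [17] to vector values must therefore restrict the covariances or change the update. For example, if the prior and all terminal covariances are diagonal in one basis, WTD reduces to $d$ copies of TD(0).

Our counterexamples are worst-case constructions. Their terminal covariances have different principal axes, and we have not estimated their condition numbers. We do not know how often such behavior arises in practice, or how small the condition number of a counterexample can be.

## Index of the Appendix

- Appendix A collects standard facts on sums and stochastic approximation, in the form we need.
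- Appendix B proves the results of Sections 4, 5 and 7.

## A Details on Wasserstein Sums

### A.1 Basic Properties

**Lemma A.1.** *Let $X_1,\dots,X_m\succeq0$.*

*(a) Limits of optimal couplings are optimal, and limits of sums are sums. Hence, if the coupling or sum is unique on a compact set of inputs, it is continuous there, and all those of nearby inputs are uniformly close to it.*

*(b) The sums are the maximizers of $J(X)=2\sum_i\operatorname{Fid}(X,X_i)-\operatorname{tr}X$. If some $X_i\succ0$, the sum is unique and is the only positive definite zero of $\nabla J(X)=\sum_iT(X,X_i)-I$.*

*(c) In that case, the sum $X$ satisfies*
$$\sigma_{\min}(X)\ge\sum_i\sigma_{\min}(X_i),\quad\sigma_{\max}(X)\le\sum_i\sigma_{\max}(X_i),\quad\sqrt{\operatorname{tr}X}\le\sum_i\sqrt{\operatorname{tr}X_i}.$$

*Proof.* (a) Gaussian couplings have cross-covariances $X_i^{1/2}C_{ij}X_j^{1/2}$, where $(C_{ij})\succeq0$ has identity diagonal blocks. We thus maximize a jointly continuous function over a fixed compact set.

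(b) Maximize both sides of
$$2\sum_i\mathbb E\langle U,U_i\rangle-\mathbb E|U|^2=\mathbb E\Big|\sum_iU_i\Big|^2-\mathbb E\Big|U-\sum_iU_i\Big|^2$$
over centered jointly Gaussian $(U,U_1,\dots,U_m)$ with $U_i\sim\mathcal N(0,X_i)$. Optimal couplings of the pairs $(U,U_i)$ can be glued, which gives the first claim. The function $J$ is concave. If some $X_i\succ0$, it is strictly concave and has infinite slope in direction $I$ at each singular $X$. Finally, $\nabla_X\operatorname{Fid}(X,Y)=\frac12T(X,Y)$ for $X\succ0$.

(c) Operator monotonicity of the square root gives
$$\sigma_{\min}(X_i)X^{-1/2}\preceq T(X,X_i)\preceq\sigma_{\max}(X_i)X^{-1/2}.$$
Sum over $i$ and use (b). The trace bound is Minkowski's inequality. $\square$

For singular inputs we use the following identity. Write a Gaussian coupling as $U=G\zeta$, $V=G'\zeta'$ with standard $\zeta,\zeta'$. If $M=G^\top G'$ is symmetric, then
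$$\mathbb E\langle U,V\rangle=\operatorname{tr}M-\tfrac12\mathbb E[(\zeta-\zeta')^\top M(\zeta-\zeta')].\tag{3}$$
So if $M\succeq0$, the coupling is optimal exactly when $M(\zeta-\zeta')=0$ almost surely.

### A.2 The Mean Flow

Let $K(X,Y)=\mathbb E[UV^\top+VU^\top]$ under the optimal coupling, whenever it is unique. For $X\succ0$, this equals $T(X,Y)X+XT(X,Y)$.

Update (1) replaces $X=\Sigma_t(S_t)$ with $MXM$, where $M=(1-\alpha_t)I+\alpha_t\gamma T(X,Y)$ and $Y=\Sigma_t(S_t')$. The increment is $\alpha_t(\gamma K(X,Y)-2X)+O(\alpha_t^2)$. The *mean flow* $\Phi_\tau$ is therefore defined by
$$\dot\Sigma(s)=\mu(s)\Big[\sum_{s'}\gamma\mathcal P(s'|s)K(\Sigma(s),\Sigma(s'))-2\Sigma(s)\Big].\tag{4}$$
By Lemma A.1(b), its equilibria are the solutions of the Bellman equation. We also use the lazy operator
$$(\mathcal T_\alpha\Sigma)(s)=(1-\alpha\mu(s))\odot\Sigma(s)\ \oplus\ \bigoplus_{s'}\alpha\mu(s)\gamma\mathcal P(s'|s)\odot\Sigma(s'),$$
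in which all terms enter one sum. It has the same fixed points.

**Lemma A.2.** *The flow exists for all $\tau\ge0$, and $\Phi_\tau=\lim_k\mathcal T_{\tau/k}^k$. Along it, $\sigma_{\min}$ is bounded below, and $\sigma_{\max}$ above, by the solutions of*
$$\dot y(s)=\mu(s)\Big[\gamma\sum_{s'}\mathcal P(s'|s)y(s')-y(s)\Big]\tag{5}$$
*with the corresponding initial and terminal values.*

*Proof.* Lemma A.1(c) bounds the lazy iterates by the Euler scheme for (5). On bounded time intervals they thus stay in a compact set of tables. Put $a=\alpha\mu(s)$, $X=\Sigma(s)$ and $X^+=(\mathcal T_\alpha\Sigma)(s)$. Lemma A.1(b) gives
$$T(X^+,X)=I-\frac a{1-a}G,\qquad G=\sum_{s'}\gamma\mathcal P(s'|s)T(X^+,\Sigma(s'))-I.$$
Hence $X^+=X+a(GX^++X^+G)+O(a^2)$. So $\mathcal T_\alpha$ is a consistent one-step scheme for the smooth equation (4), and the claims follow in the limit. $\square$

**Lemma A.3.** *Fix an instance and an admissible schedule. There are nonincreasing random variables $\eta_t$ with $\mathbb E\eta_t^2\le C_0\sum_{i\ge t}\alpha_i^2$, so that $\eta_t\to0$ almost surely, and with the following property. For every compact set $\mathcal K$ of tables and every $\bar\tau$, there is $C$ such that*
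$$\max_s\|\Sigma_{t'}(s)-(\Phi_\tau\Sigma_t)(s)\|\le C\eta_t$$
*whenever $\Sigma_t\in\mathcal K$, $\eta_t\le1/C$ and $\tau=\sum_{t\le i<t'}\alpha_i\le\bar\tau$. The constants $C_0,C$ do not depend on the schedule.*

*Proof.* The transitions $O_i=(S_i,S_i')$ form a finite irreducible chain with stationary law $q$. Put
$$\eta_t=\alpha_t+\max_o\sup_{t\le a\le b}\Big|\sum_{i=a}^b\alpha_i(\mathbb 1\{O_i=o\}-q(o))\Big|.$$
The Poisson equation writes $\mathbb 1\{O_i=o\}-q(o)$ as $u(O_i)-u(O_{i+1})$ plus a bounded martingale difference. Since the steps are monotone, the first part contributes $O(\alpha_t)$. Doob's inequality bounds the second part and gives the moment bound.

Write the increment of WTD as $\alpha_ig_{O_i}(\Sigma_i)+O(\alpha_i^2)$ with smooth $g_o$. The field in (4) is $g=\sum_oq(o)g_o$. While the iterates remain in a compact neighborhood of $\Phi_{[0,\bar\tau]}(\mathcal K)$, each sequence $g_o(\Sigma_i)$ has total variation $O(\bar\tau)$. Summation by parts then bounds the partial sums of $\alpha_i(g_{O_i}-g)(\Sigma_i)$ by $O(\eta_t)$. Gronwall's inequality gives the estimate up to the first exit from the neighborhood. For small $\eta_t$, the estimate rules out that exit. $\square$

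## B Proofs and Derivations

### B.1 Dimension Two

*Proof of Proposition 4.1.* Dilations are hyperbolic isometries and $h(w\odot X)=wh(X)$, so we may take all $w_i=1$. Write $\xi(X)=r^2u$ and $\xi(X_i)=r_i^2u_i$ with unit vectors $u,u_i$. Then $h(X)$ is half the third coordinate of $ru$. Put
$$v=\dot ru+\tfrac r2\dot u,\qquad v_i=\dot r_iu_i+\tfrac{r_i}2\dot u_i,$$
so that $|\dot X|_D=|v|/h(X)$ and $|\dot X_i|_D=|v_i|/h(X_i)$.

*First-order condition.* In dimension two,
$$\operatorname{Fid}(X,X_i)^2=\operatorname{tr}(XX_i)+2\sqrt{\det X\det X_i}=\tfrac14r^2r_i^2|u+u_i|^2.$$
Thus $J=r\sum_ir_i|u+u_i|-r^2$. Write $u_i=\cos2\theta_i\,u+\sin2\theta_i\,a_i$ with a unit vector $a_i\perp u$. Both $u$ and $u_i$ lie in the open upper hemisphere, so $0\le\theta_i<\pi/2$. Let $c_i=\cos\theta_i$, and define the orthonormal frame
$$m_i=\frac{u+u_i}{2c_i}=c_iu+\sin\theta_i\,a_i,\qquad t_i=-\sin\theta_i\,u+c_ia_i,\qquad n_i=u\times a_i.$$
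Stationarity of $J$ in $r$ and $u$ reads
$$ru=\sum_ir_im_i.\tag{6}$$
Equivalently, $r=\sum_ir_ic_i$ and $\sum_ir_i\sin\theta_i\,a_i=0$.

Put $k_i=r_i\sin^2\theta_i/(rc_i)$ and $\lambda=1-\sum_ik_i$. Substituting $m_i=(u+u_i)/(2c_i)$ in (6) gives $\lambda ru=\sum_ir_iu_i/c_i$. Its third coordinate yields
$$\lambda h(X)=\sum_ih(X_i)/c_i.\tag{7}$$
In particular, $0<\lambda\le1$.

*Differentiation.* Write $\dot u_i=b_i(-\sin2\theta_i\,u+\cos2\theta_i\,a_i)+b_i'n_i$. The derivative of $m_i$ is the projection of $(\dot u+\dot u_i)/(2c_i)$ onto $m_i^\perp$, namely
$$\dot m_i=\tfrac12(\dot u\cdot a_i+b_i)t_i+\tfrac1{2c_i}(\dot u\cdot n_i+b_i')n_i.$$
Let $q_i=\dot r_im_i+\frac{r_i}2b_it_i+\frac{r_i}{2c_i}b_i'n_i$, so that $|q_i|\le|v_i|/c_i$. Differentiating (6) gives
$$\dot ru+r\dot u=\sum_iq_i+\sum_i\frac{r_i}2\Big[-\sin\theta_i(\dot u\cdot a_i)u+c_i\dot u+\Big(\frac1{c_i}-c_i\Big)(\dot u\cdot n_i)n_i\Big].$$
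By (6), the first terms in the bracket contribute zero and the second terms contribute $\frac r2\dot u$. Therefore
$$\Big(I-\sum_ik_in_in_i^\top\Big)v=\sum_iq_i.\tag{8}$$

The matrix on the left is at least $\lambda I$. With the inputs held fixed, this calculation shows that the linearization of (6) in $X$ is invertible. The implicit function theorem thus gives smoothness. Equation (8) also gives $\lambda|v|\le\sum_i|v_i|/c_i$. Dividing by (7) proves the claim, with
$$\pi_i=\frac{h(X_i)}{\lambda c_ih(X)}.\qquad\square$$

*Proof of Theorem 5.1.* Let $\mathcal D_R$ be the set of tables with all traces at most $R^2$. It is closed and geodesically convex, because hemispheres centered at the origin are hyperbolic planes. By Lemma A.1(c), it is invariant under $\mathcal T$ and $\mathcal T_\alpha$.

Join $\Sigma,\Sigma'\in\mathcal D_R$ entrywise by constant-speed geodesics on $[0,1]$, and let $D_0=D_\infty(\Sigma,\Sigma')$. Apply $\mathcal T^k$ to this path. At a given parameter value, let $\Sigma_k$ be the resulting table and $p_k(s)$ its speed at $s$. Terminal states have speed zero, and $p_k\le D_0$ by Proposition 4.1. Define
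$$z_k(s)=h(\Sigma_k(s))\,(D_0-p_k(s))\ge0.$$
The lower bound on $\pi$ in Proposition 4.1 gives the linear inequality
$$z_{k+1}(s)\ge\gamma\sum_{s'}\mathcal P(s'|s)z_k(s').$$
Since $\sigma_{\min}\le\sqrt2\,h\le\sigma_{\max}$, iterating yields $\sqrt2\,z_k\ge D_0\underline\sigma\omega_k$. Lemma A.1(c) gives $\sqrt2\,h(\Sigma_k(s))\le\overline\sigma\omega_k(s)+R\chi_k(s)$. Integrating the resulting bound on the speed, we obtain
$$D_\infty(\mathcal T^k\Sigma,\mathcal T^k\Sigma')\le\Big(1-\min_s\frac{\underline\sigma\omega_k(s)}{\overline\sigma\omega_k(s)+R\chi_k(s)}\Big)D_0.\tag{9}$$
This proves part 1. Part 2 follows from Banach's theorem, as $R$ is arbitrarily large.

The same argument applies to $\mathcal T_\alpha$. By Lemma A.2, inequality (9) then holds for $\Phi_\tau$, with $\omega$ and $\chi$ replaced by the solutions of (5) started from $\mathbb 1_{\mathcal B}$ and $\mathbb 1_{\mathcal S}$. The first has a positive limit and the second tends to zero. Hence $\Phi_\tau\to\Sigma^*$ uniformly on compact sets of tables.

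It remains to confine the iterates of WTD. By Lemma A.1(c) they are bounded above, and $\sigma_{\min}(\Sigma_t(s))\ge y_t(s)>0$. Here $y_t$ is scalar TD(0) with zero rewards, whose initial and terminal values are the corresponding $\sigma_{\min}$. This recursion is bounded, and the proof of Lemma A.3 applies to it. So it converges almost surely to the positive equilibrium of the stable linear system (5).

Thus, almost surely, the iterates stay in a compact set $\mathcal K$ of tables. Given $\epsilon>0$, choose $\tau_0$ such that $\Phi_\tau(\mathcal K)$ is within $\epsilon$ of $\Sigma^*$ for all $\tau\ge\tau_0$. For large $t'$, choose $t$ with $\sum_{t\le i<t'}\alpha_i\in[\tau_0,\tau_0+1]$. Lemma A.3 puts $\Sigma_{t'}$ within $\epsilon+o(1)$ of $\Sigma^*$. $\square$

### B.2 Circuits of Barycenters

In Sections B.2–B.5 we assume $d\ge3$.

*Proof of Proposition 4.2.* Put $a=\cos\phi$ and $b=\sin\phi$. Omitting zero rows, $Y_\pm=G_\pm G_\pm^\top$ with
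$$G_+=\begin{pmatrix}a&b\\2b&2a\\\sqrt5b&\sqrt5a\end{pmatrix},\qquad G_-=\begin{pmatrix}a&-b\\2b&-2a\\-\sqrt5b&\sqrt5a\end{pmatrix}.$$
We have $G_+^\top G_-=(a^2-b^2)I_2\succ0$. By (3), the unique sum is the covariance of $(G_++G_-)\zeta$. $\square$

We encode numbers as follows. Let $\Gamma=\{a+\mathrm ib:a\ge|b|\}$. For $z=a+\mathrm ib\in\Gamma$, let $A_z$ be the $d\times2$ matrix with rows $(a,b),(b,a),0,\dots,0$, and put $Z(z)=A_zA_z^\top$. For $|\phi|\le\pi/4$, write $Z_\phi=Z(e^{\mathrm i\phi})$. Its first two coordinates have unit variances and correlation $\sin2\phi$, and its other coordinates vanish. The *angle* of a matrix is $\operatorname{ang}(X)=\frac12\arcsin\rho(X)$.

**Lemma B.1** (Gates). *The following sums are unique.*

*(a) Addition. If $z_0\in\operatorname{int}\Gamma$ and $z_1,\dots,z_m\in\Gamma$, then $\bigoplus_jZ(z_j)=Z(\sum_jz_j)$.*

*(b) Normalization. If $p,X_{11},X_{22}>0$ and $U\sim\mathcal N(0,X)$, then $p\odot X\oplus E_1\oplus E_2$ is the covariance of $pU+e_1U_1/\sqrt{X_{11}}+e_2U_2/\sqrt{X_{22}}$. It tends to $Z_{\operatorname{ang}(X)}$ as $p\to0$, uniformly for bounded $X$.*

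*(c) Tilt. For $v\perp e_1$, let $Y_v$ be the covariance of $g_1e_1+g_2v$, for a fixed jointly Gaussian pair of standard variables. If $u\perp e_1$ and $\langle u,v\rangle>0$, then $Y_v\oplus uu^\top=Y_{u+v}$.*

*(d) Blur. If $\eta>0$, then $X\oplus\eta^2I=(X^{1/2}+\eta I)^2$.*

*Proof.* (a) Each $A_{z_j}^\top A_{z_l}$ is a product of commuting positive semidefinite matrices. By (3), the coupling $U_j=A_{z_j}\zeta$ is optimal for every pair at once, so every maximizer must be optimal for every pair. The upper block of $A_{z_0}$ is invertible, so optimality of the pairs $(0,j)$ forces this coupling.

(b) Write the last two summands as $g_1e_1$ and $g_2e_2$. The only cross terms are $2p\,\mathbb E[U_1g_1]$ and $2p\,\mathbb E[U_2g_2]$. Apply Cauchy–Schwarz.

(c) Write the second summand as $gu$. The only cross term is $2\langle u,v\rangle\mathbb E[gg_2]$.

(d) Use $T(\eta^2I,X)=X^{1/2}/\eta$. $\square$

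**A sigmoid from four gates.** Tilt $Z_\phi$ by $u=e_2\pm\sqrt5e_3$ to obtain $Y_\pm$. Sum the two results, then blur. For $|\phi|<\pi/4$, Proposition 4.2 shows that the upper $2\times2$ block of the output is
$$(1+2\eta/|m|)\,mm^\top+\eta^2I_2,\qquad m=(2\cos\phi,4\sin\phi)^\top.$$
Let $\psi_\eta(\phi)$ be the angle of this block. The formula defines a continuous odd function from $[-\frac\pi4,\frac\pi4]$ to $(-\frac\pi4,\frac\pi4)$. As $\eta\to0$, it tends to $\frac\pi4\operatorname{sign}\phi$, uniformly away from $0$.

A *circuit* is a finite acyclic graph in which each node computes a weighted sum of inputs, earlier nodes, and one or two positive definite constants. By Lemma A.1, it defines a continuous map on all positive semidefinite inputs. A map on a compact set of inputs is *realizable* if it is a uniform limit of circuit maps.

A gate whose sum is unique on a compact set is realizable with one node. Indeed, we can add a small multiple of $I$ to each constant, or introduce such a constant if there is none, and apply Lemma A.1(a). Compositions of realizable maps are realizable: first fix a circuit for the outer map, then use its continuity to choose the accuracy of the inner ones.

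**Lemma B.2** (Approximation). *For every continuous $F:[-\frac\pi4,\frac\pi4]^k\to(-\frac\pi4,\frac\pi4)$, the map $(Z_{\phi_1},\dots,Z_{\phi_k})\mapsto Z_{F(\phi)}$ is realizable.*

*Proof.* Call a continuous function $z(\phi)\in\Gamma\setminus\{0\}$ *good* if $(Z_{\phi_j})_j\mapsto Z(z(\phi))$ is realizable. Each $e^{\mathrm i\phi_j}$ is good. If $z$ and the $z_j$ are good, so are the following.

1. $z_0+\sum_jw_jz_j$, for constants $z_0\in\operatorname{int}\Gamma$ and $w_j\ge0$, by addition.
2. $z/|z|$, by normalization.
3. $\bar z/|z|$. One tilt can rotate $v$ by $60^\circ$ in the $(e_2,e_3)$-plane while tripling its length. Three tilts take $e_2$ to $-27e_2$, which reverses the correlation. Normalize before and after.
4. $\exp(\mathrm i\psi_\eta(\arg z))$, if $z$ takes values in $\operatorname{int}\Gamma$. Normalize, apply the sigmoid, and normalize again.

*Claim.* Let $z$ be good with $y=\operatorname{Im}z\in[y_-,y_+]$, and let $g\in C^1[y_-,y_+]$. Put $c_0=\frac12(g(y_-)+g(y_+))$. If $A>|c_0|+\frac12\int|g'|$, then $A+\mathrm ig(y)$ is good.

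To prove it, take a partition $y_-=y_0<\dots<y_L=y_+$ with midpoints $\theta_l$, and put $c_l=\frac12(g(y_l)-g(y_{l-1}))$. Apply operation 4 to $z+1+|\theta_l|-\mathrm i\theta_l$, followed by operation 3 if $c_l<0$. This gives good functions $z_l$ of modulus one with
$$\sqrt2|c_l|z_l\longrightarrow|c_l|+\mathrm ic_l\operatorname{sign}(y-\theta_l)\qquad(\eta\to0),$$
uniformly where $y\notin(y_{l-1},y_l)$. By the assumption on $A$ and operation 1, the function
$$\Big(A-\sum_{l\ge1}|c_l|+\mathrm ic_0\Big)+\sum_{l\ge1}\sqrt2|c_l|z_l$$
is good. The staircase $c_0+\sum_{l\ge1}c_l\operatorname{sign}(y-\theta_l)$ agrees with $g$ at the partition points. For each $y$, at most one index is excluded from the convergence above, and its contribution is of the order of the mesh. Taking a fine mesh and then a small $\eta$ proves the claim.

By the Stone–Weierstrass theorem, $\tan F$ is a uniform limit of finite sums
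$$G(\phi)=\sum_m\lambda_m\exp\Big(\sum_jw_{mj}\sin\phi_j\Big),\qquad w_{mj}\ge0,$$
and we may assume $\max|G|<1$. Each exponent is the imaginary part of a good function. The claim and operation 1 show that $A+\mathrm iG$ is good for some constant $A$. Apply the claim again, with $g(y)=y$ on a symmetric interval inside $(-1,1)$. Then $1+\mathrm iG$ is good, and so is its normalization $e^{\mathrm i\arctan G}$. Finally, let $G\to\tan F$. $\square$

### B.3 From Circuits to Instances

A *network* has *registers* $X_1,\dots,X_k$ and, for each $j$, a circuit that reads the registers and outputs $Y_j$. Its equations are those of the circuit nodes together with
$$X_j=p\odot Y_j\ \oplus\ (E_1+\beta^2I)\ \oplus\ (E_2+\beta^2I).\tag{10}$$
For small $p>0$, and then small $\beta>0$, the right side of (10) has two properties.

- **(R1)** For $Y_j$ in a given bounded set, it is uniformly close to $\{Z_\phi:|\phi|\le\pi/4\}$. Indeed, it is the covariance of a vector within $O(p+\beta)$ in $L^2$ of some $g_1e_1+g_2e_2$.
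- **(R2)** If, in addition, the first two variances of $Y_j$ are bounded away from zero, it is uniformly close to $Z_{\operatorname{ang}(Y_j)}$. This follows from Lemmas B.1(b) and A.1(a).

The weights in a circuit may be large. The small weight $p$ compensates for them at any discount factor.

**Lemma B.3** (Embedding). *Give registers depth $\ell=0$, and circuit nodes depths $\ell\in\{1,\dots,L\}$ that increase along the circuits. Suppose that the weights of the nonconstant arguments at each circuit node total at most $W\ge1$. Let $0<\lambda\le\gamma/(2W)$, $p\le\lambda^{L+1}$ and $\beta\le1$.*

*There is an instance whose nonterminal states are the registers and circuit nodes, such that $\Sigma(v)=\lambda^{\ell(v)}\odot X_v$ turns the network equations into the Bellman equation. The mean flow becomes*
$$\dot X_v=\mu(v)\Big[\sum_iw_iK(X_v,X_i)-2X_v\Big],\tag{11}$$
*where $(w_i,X_i)$ are the weighted arguments of $v$, including its constants.*

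*Each state terminates with probability at least $1/2$, and the terminal covariances are bounded above uniformly in $p$ and $\beta$. If $\lambda\le\gamma/(2W|\mathcal S|)$, then $\nu$ can be chosen so that $\mu$ is uniform.*

*Proof.* If $v$ reads $u$ with weight $w$, put $\mathcal P(u|v)=w\lambda^{\ell(v)-\ell(u)}/\gamma$. These probabilities total at most $\lambda W/\gamma\le1/2$ in each row. Divide the remaining probability equally among new terminal states, one for each constant of $v$. A constant $B$ reached with probability $q\ge1/4$ receives covariance $(\lambda^{\ell(v)}/(\gamma q))^2B$.

Every summand in (2) is then $\lambda^{2\ell(v)}$ times the corresponding network summand. Both equivalences follow by homogeneity, using $K(a\odot X,b\odot Y)=abK(X,Y)$. Any $\nu$ of full support gives an instance.

Under the stronger bound on $\lambda$, the column sums over $\mathcal S$ are at most $1/2$. Choosing $\nu(u)\propto1-\sum_v\mathcal P(u|v)$ makes the chain with restarts doubly stochastic. $\square$

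*Proof of Theorem 5.2.* Choose $\phi_0\in(0,\pi/4)$ with $2-2\sin2\phi_0<\epsilon$. Choose $\eta$ with $\psi_\eta>\phi_0$ on $[\phi_0,\pi/4]$, and then $\phi_1\in(\max\psi_\eta,\pi/4)$. The sigmoid maps each of the intervals $I_\pm=\pm[\phi_0,\phi_1]$ into its interior. Fix a four-node circuit, close to the four sigmoid gates, whose output angle has the same property.

The set $\{Z_\phi:\phi\in I_\pm\}$ is a line segment. Let $N_\pm$ be a small closed neighborhood of it in the positive semidefinite cone, chosen compact and convex. We may assume that $\theta^\top X\theta<\epsilon$ on $N_+$, that $\theta^\top X\theta>4-\epsilon$ on $N_-$, and that the circuit sends $N_\pm$ to matrices with angle in $I_\pm$.

Close the loop with one register. By (R2), for small $p$ and $\beta$, the loop maps each $N_\pm$ continuously into itself. Brouwer's theorem gives a fixed point in each. All five matrices are positive definite, because every node has a positive definite constant. Lemma B.3 gives the instance, and $m$ disjoint copies give the last claim. $\square$

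### B.4 Emulating a Vector Field

*Proof of Theorem 5.3.* The correlations of the registers will move at speed $O(p)$, while the rest of the network relaxes on a time scale independent of $p$.

*Step 1: the circuits.* Let $H(X,Y)$ be the derivative of $\rho$ at $X$ in the direction $K(X,Y)$. For $|\phi|\le\pi/4$ and $|\phi'|<\pi/4$, the optimal coupling of $Z_\phi$ and $Z_{\phi'}$ is unique by (3). The upper block of $K$ has diagonal entries $2\cos(\phi'-\phi)$ and off-diagonal entries $2\sin(\phi+\phi')$. Hence
$$H(Z_\phi,Z_{\phi'})=2\cos2\phi\,\sin(\phi'-\phi).$$

Now let $\phi$ be a vector of angles, and write $x_j=\sin2\phi_j$. For $x\in[-\frac12,\frac12]^k$ define
$$F_j(\phi)=\phi_j+\arcsin\frac{c_0f_j(x)}{2\cos2\phi_j},$$
with $c_0>0$ so small that $|F_j|<\pi/4$. Extend $F_j$ by clamping its arguments. Then $H(Z_{\phi_j},Z_{F_j(\phi)})/c_0$ is a continuous extension of $f_j$ to $[-1,1]^k$, which we still call $f_j$.

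By Lemma A.1(a), there is $r>0$ such that
$$|H(X,Y)-c_0f_j(x)|\le c_0\epsilon/8\tag{12}$$
whenever $X,Y\succ0$ are within $2r$ of $Z_{\phi_j}$ and $Z_{F_j(\phi)}$. Take circuits of accuracy $r$ from Lemma B.2. Fix $\lambda$ in Lemma B.3 so that $\mu$ is uniform, and rescale time to remove $\mu$ from (11). The states $s_j$ are the registers.

*Step 2: uniform bounds.* Let $X^*(\phi)$ be the configuration with registers $Z_{\phi_j}$ and all circuit nodes evaluated exactly. Choose $C$ so that the circuit nodes of every $X^*(\phi)$, and of every allowed prior, have eigenvalues in $(1/C,C)$. Let $\mathcal K$ be the compact set of configurations in which:

- circuit nodes have eigenvalues in $[1/C,C]$;
- registers have eigenvalues in $[\beta^2,4]$, and their first two variances are at least $1/2$.

For small $\beta$, it contains the allowed priors. By Lemma A.2, trajectories from $\mathcal K$ are bounded and their circuit nodes are uniformly positive definite, with constants independent of $p$ and $\beta$. The same lemma gives $\sigma_{\min}(X_j(\tau))\ge(2-e^{-\tau})\beta$ for registers.

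We have $K(X,E_i)=(E_iX+XE_i)/\sqrt{X_{ii}}$. By Lemma A.1(a), we can choose $\beta=\beta(p)\le p$ so that a register with $X_{11},X_{22}\ge1/4$ obeys
$$\dot X=\Lambda X+X\Lambda+pK(X,Y)+O(p^2),\qquad\Lambda=\frac{E_1}{\sqrt{X_{11}}}+\frac{E_2}{\sqrt{X_{22}}}-I.\tag{13}$$
For $i=1,2$, this gives $\dot X_{ii}=2\sqrt{X_{ii}}-2X_{ii}+O(p)$. So the bounds $X_{ii}\ge1/2$ persist when $p$ is small. Since $\Lambda$ is diagonal, it does not change correlations. Thus $x_j(\tau)=\rho(X_j(\tau))$ satisfies
$$\dot x_j=pH(X_j,Y_j)+O(p^2),\qquad|\dot x_j|\le C_1p,\tag{14}$$
with constants independent of $p$.

*Step 3: relaxation.* We claim that for each $r'>0$ there are $\tau_0,p_0>0$ with the following property. For $p\le p_0$, every trajectory from $\mathcal K$ is within $r'$ of $X^*(\phi(\tau))$ at all times $\tau\ge\tau_0$, where $\phi(\tau)$ lists its register angles.

Suppose not. Then there are violations at times $\tau_n\to\infty$ with parameters $p_n\to0$. Shift these times to zero. The trajectories are uniformly bounded and Lipschitz, because $\|K(X,Y)\|\le2\sqrt{\|X\|\|Y\|}$. A subsequence converges locally uniformly to a bounded trajectory defined on all of $\mathbb R$.

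In the limit, registers obey $\dot X=\Lambda X+X\Lambda$. Their correlations $\rho$ are constant. The quantities $\sqrt{X_{ii}}-1$ for $i\le2$, and $\sqrt{X_{ii}}$ for $i\ge3$, are multiples of $e^{-\tau}$. Boundedness on $\mathbb R$ forces them to vanish. So each register is a constant $Z_{\phi_j}$.

Now take the circuit nodes in order of depth. If the arguments of a node are constant, it obeys $\dot X=GX+XG$ with $G=\nabla J(X)$. Therefore $\dot J=2\operatorname{tr}(GXG)\ge0$. Since $J$ is bounded, $\dot J\to0$ along some sequence of times tending to $-\infty$. The node stays in a compact subset of the positive definite cone, so along this sequence it tends to the unique maximizer of $J$. As $J$ is nondecreasing, the node equals that maximizer at all times.

The limit trajectory is thus the constant $X^*(\phi)$. This contradicts the violation at time zero and proves the claim.

*Step 4: one window.* Take $r'\le r$ so small that configurations within $r'$ of any $X^*(\phi)$ strictly satisfy all constraints of $\mathcal K$ other than the lower bound $\beta^2$. That bound is strict at positive times by Step 2. Obtain $\tau_0,p_0$ from Step 3, and choose $\tau_1\ge\tau_0$ with
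$$(C_1+c_0\max\|f\|_\infty)(\tau_0+1)\le c_0\tau_1\epsilon/8.$$
Finally, fix $p\le\min\{p_0,\lambda^{L+1}\}$ so small that:

- $\Delta=c_0p\tau_1$ is at most $\epsilon$;
- the remainder in (14) is at most $pc_0\epsilon/8$;
- $f$ varies by at most $\epsilon/8$ over distances $C_1p\tau_1$, both in the maximum norm.

On $[\tau_0,\tau_1]$, equations (12) and (14) give $\|\dot x-pc_0f(x(0))\|_\infty\le3pc_0\epsilon/8$. Outside this interval we use $|\dot x_j|\le C_1p$. For every start in $\mathcal K$ and every $\tau\in[\tau_1,\tau_1+1]$, we obtain
$$\|x(\tau)-x(0)-\Delta f(x(0))\|_\infty\le\epsilon\Delta/2.\tag{15}$$
Moreover, $\Phi_{[\tau_1,\tau_1+1]}(\mathcal K)$ is a compact subset of the interior of $\mathcal K$.

*Step 5: sampling.* The instance is now fixed. Let $t_{n+1}$ be the first index with $|\mathcal S|^{-1}\sum_{t_n\le t<t_{n+1}}\alpha_t\ge\tau_1$. If $\eta_0$ in Lemma A.3 is below a suitable constant, every window that starts in $\mathcal K$ also ends in $\mathcal K$, and sampling adds at most $\epsilon\Delta/2$ to (15). By induction, this holds for all windows. Since $\mathbb E\eta_0^2\le C_0c$, the required event has probability at least $1-\delta$ for small $c$. $\square$

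*Proof of Corollary 5.1.* Take $k=2$. Put $y=x-(\frac15,0)$ and $f(x)=(\frac15-|y|)y+y^\perp$, where $y^\perp$ is $y$ rotated by a right angle. The annulus $\frac18\le|y|\le\frac14$ lies in the cube and contains $x_0=0$.

On the event of Theorem 5.3, while $x_n$ is in the annulus,
$$|y_{n+1}|=|y_n|+\Delta\big(\tfrac15-|y_n|\big)|y_n|+O(\epsilon\Delta)$$
with an absolute constant. For small $\epsilon$, the sequence therefore never leaves the annulus. There $|f|\ge1/8$, so $|x_{n+1}-x_n|\ge\Delta/16$ for all $n$. Since $\rho$ is continuous on the compact set containing the $\Sigma_{t_n}$, the tables do not converge. $\square$

### B.5 Hardness

In Pure-Circuit, each variable takes a value in $\{0,1,\bot\}$ and is the output of exactly one gate. There are two types of gate.

- NOR has two inputs and one output. The output must be $1$ if both inputs are $0$, and $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output must be in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs must equal it.

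Finding an assignment that satisfies all gates is PPAD-complete [9, Theorem 2.1].

*Proof of Theorem 5.4.* Use one register per variable. Decode $X_j$ as $1$ if $\rho(X_j)\ge2/5$, as $0$ if $\rho(X_j)\le-2/5$, and as $\bot$ otherwise. Let $\phi_j=\operatorname{ang}(X_j)$, and let $b(y)$ be $5y$ clamped to $[-\frac12,\frac12]$.

To the output of a NOR gate with inputs $u,v$, assign the function $F=-b(\max\{\phi_u,\phi_v\})$. To the two outputs of a PURIFY gate with input $u$, assign $F=b(\phi_u\pm\frac1{10})$.

A decoded $1$ has $\phi_j\ge1/5$, and $\phi_j\ge1/4$ decodes as $1$. The symmetric statements hold for $0$. Also, at least one of the two PURIFY functions always equals $\pm1/2$. It follows that all gates are satisfied whenever
$$|\phi_j-F_j(\phi)|\le1/4\quad\text{for all }j.\tag{16}$$

By Lemma B.2 and continuity, we can fix circuits with rational data for these three functions. We require that, on inputs $Z_{\phi_j}$, the output has its first two variances above $3/4$ and its angle within $1/16$ of $F$. Fix a rational $\lambda\le\gamma/(2W)$ and apply Lemma B.3.

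Consider a table with residual $\epsilon\le1$, and let $\sigma=\max_s\sigma_{\max}(\Sigma(s))$. Lemma A.1(c) gives $\sigma\le\gamma\max\{\sigma,\overline\sigma\}+1$. Hence all $X_v$ lie in a bounded set that is independent of $p$, $\beta$ and the Pure-Circuit instance. Each network equation holds up to $\lambda^{-2L}\epsilon$.

By uniform continuity of the finitely many node maps, there is $r>0$ with the following property. If the registers are within $r$ of the $Z_{\phi_j}$ and all node residuals are at most $r$, then each $Y_j$ has its first two variances at least $1/2$, and $|\operatorname{ang}(Y_j)-F_j(\phi)|\le1/8$.

Choose rational $p$, then $\beta$, then $\epsilon$ small enough. Property (R1) puts each register within $r$ of $Z_{\phi_j}$. Property (R2) then gives $|\phi_j-\operatorname{ang}(Y_j)|\le1/8$. This proves (16).

All choices depend only on $d$ and $\gamma$. The instance consists of one fixed-size rational gadget per variable, of three possible types. The reduction therefore runs in polynomial time and satisfies the stated restrictions. $\square$

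### B.6 The Two Examples

Put $w=\gamma/2$ and $c=w/(1-w^2)$.

*Proof of Proposition 7.1.* Let $\epsilon=\kappa^{-1/2}$. The solution is diagonal. State 1 has standard deviations $c(1+w\epsilon)$ and $c(w+\epsilon)$, and state 2 has them in the reverse order.

Perturb both off-diagonal entries equally. In the proof of Proposition 4.1, all points then lie in the plane $\xi_2=0$, and the velocities and the $n_i$ are normal to it. Equation (8) becomes $\lambda v=\sum_iv_i/c_i$. By symmetry, the perturbation is an eigenvector with eigenvalue $1-\pi_b$, where $\pi_b$ is the weight of the terminal argument.

The vectors $\xi(\Sigma^*(1))$ and $\xi(\Sigma(b_1))$ lie in one quadrant, so $c_b\ge1/\sqrt2$. Also $h(\Sigma(b_1))\le\epsilon$ and $h(\Sigma^*(2))\ge w^2/\sqrt2$. By (7),
$$\pi_b\le\frac{h(\Sigma(b_1))/c_b}{h(\Sigma^*(2))}\le\frac{2\epsilon}{w^2}=\frac8{\gamma^2\sqrt\kappa}.\qquad\square$$

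*Proof of Proposition 7.2.* We have $W_2([u],[v])^2=|u|^2+|v|^2-2|\langle u,v\rangle|$. So if $\langle u,v\rangle\ne0$, the unique midpoint of $[\gamma u]$ and $[\gamma v]$ is $[w(u+\operatorname{sign}\langle u,v\rangle\,v)]$.

For either sign $\varsigma=\pm1$, put $v_1=c(e_1+\varsigma we_2)$ and $v_2=c(e_2+\varsigma we_1)$. Both $\langle e_1,v_2\rangle$ and $\langle e_2,v_1\rangle$ have sign $\varsigma$. Since $w(1+cw)=c$, we have $v_1=w(e_1+\varsigma v_2)$ and $v_2=w(e_2+\varsigma v_1)$. The two signs give distinct solutions $([v_1],[v_2])$. $\square$
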